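Claude

*Autonomous unpublished manuscript*

*Research Note*

# Characterizations of Decomposable Dependency Models from Low-Order Independence Statements

## Abstract

De Campos (1996) characterized by six axioms the dependency models that are isomorphic to chordal graphs. His theorem requires the truth value of every independence statement. We extend it to models known only on an arbitrary family of conditioning sets closed under taking subsets, such as the sets with at most $k$ elements. For models determined by their pairwise statements, a failure of decomposability is always witnessed by four statements and, at order $k$, by $\max(k+3,2k+1)$ variables. Both numbers are optimal. The theorem of Pearl and Paz, on which the original proof rests, has no such extension: general undirected graphs have a finite first-order axiomatization at order $k$ if, and only if, $k\le 2$.

## 1. Introduction

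A dependency model is decomposable when its independence statements are exactly the separations of a chordal graph. De Campos (1996) showed that these models are characterized by one axiom, strong chordality, together with the five axioms that Pearl and Paz (1985) had found for undirected graphs.

Both theorems construct the graph from the statements that condition on all the variables but two, and strong chordality mentions such a statement explicitly. Later work on graph isomorphism, such as that of Sadeghi (2017), also assumes that every statement is available. Data, however, usually support only tests with small conditioning sets, and these theorems do not tell us whether the outcomes of such tests can come from a decomposable model.

Low-order statements have been studied mainly as a means of learning a graph that is assumed to exist. This has been done for chordal graphs (de Campos & Huete, 1997), for undirected graphs (Castelo & Roverato, 2006; Malouche, 2009; Wille & Bühlmann, 2006) and for directed acyclic graphs (Wienöbst & Liśkiewicz, 2020). Characterizations are known at the lowest orders. Textor, Idelberger and Liśkiewicz (2015) treat order zero for directed acyclic graphs, and order one is close to the classical betweenness of cut points (see Bowditch, 1999). We know of no axiomatic characterization of decomposable models at an arbitrary order. Here we obtain one that is valid for every family of conditioning sets closed under subsets. The family of all sets gives back de Campos's theorem.

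Section 2 recalls the results that we use. Section 3 introduces partial models and proves a representation lemma, which takes the place of the Pearl–Paz theorem. Section 4 contains two characterizations and the optimal bounds on the size of a witness. Section 5 compares them with earlier characterizations, and shows that they have no counterpart for general graphs, or even for graphs whose chordless cycles have length at most four. Section 6 concludes.

## 2. Preliminaries

A *dependency model* on a finite set $U$ gives a truth value to each statement $I(X,Y|Z)$, where $X,Y,Z\subseteq U$ are disjoint. Statements with $X$ or $Y$ empty are true. Greek letters denote elements of $U$, and also the corresponding singletons. A statement $I(\alpha,\beta|Z)$ is *elementary*.

All graphs are undirected. In a graph, $Z$ *separates* $X$ from $Y$ if every path from $X$ to $Y$ meets $Z$. A model is *isomorphic* to a graph on $U$ if its true statements are exactly the separations. A graph is *chordal* if it has no chordless cycle of length four or more. Consider the following axioms, whose variables are universally quantified.

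(C1) Symmetry: $I(X,Y|Z)\Rightarrow I(Y,X|Z)$.

(C2) Decomposition: $I(X,Y\cup W|Z)\Rightarrow I(X,Y|Z)$.

(C3) Strong Union: $I(X,Y|Z)\Rightarrow I(X,Y|Z\cup W)$.

(C4) Intersection: $I(X,Y|Z\cup W)$ and $I(X,W|Z\cup Y)\Rightarrow I(X,Y\cup W|Z)$.

(C5) Transitivity: $I(X,Y|Z)\Rightarrow I(X,\gamma|Z)$ or $I(\gamma,Y|Z)$, for $\gamma\notin X\cup Y\cup Z$.

(C6) Strong Chordality: $I(\alpha,\beta|Z\cup\gamma\cup\delta)$ and $I(\gamma,\delta|U\setminus\{\gamma,\delta\})\Rightarrow I(\alpha,\beta|Z\cup\gamma)$ or $I(\alpha,\beta|Z\cup\delta)$.

**Theorem 1 (Pearl and Paz, 1985; de Campos, 1996)** *The models isomorphic to graphs are those satisfying C1–C5. The models isomorphic to chordal graphs are those satisfying C1–C6.*

Two other familiar properties follow at once from C3 and C4. Their derivation enlarges the conditioning sets, so we shall have to list them separately.

(P1) Composition: $I(X,Y|Z)$ and $I(X,W|Z)\Rightarrow I(X,Y\cup W|Z)$.

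(P2) Contraction: $I(X,Y|Z)$ and $I(X,W|Z\cup Y)\Rightarrow I(X,Y\cup W|Z)$.

A set of nodes is *complete* if its members are pairwise adjacent, and a *clique* is a maximal complete set. We need two classical facts about a chordal graph. First, every inclusion-minimal set separating two given nodes is complete (Dirac, 1961). Second, the cliques can be arranged in a *join tree*, in which those containing any given node form a subtree. The intersection of two cliques adjacent in this tree separates the remaining nodes on one side from those on the other (Blair & Peyton, 1993).

## 3. Partial Models and Their Graphs

Let $\mathcal Z$ be a nonempty family of subsets of $U$ that is *hereditary*: every subset of a member is a member.

**Definition 1** *A partial model $M=(U,\mathcal Z,I)$ gives truth values to the statements $I(X,Y|Z)$ with $Z\in\mathcal Z$. It has order $k$ if $\mathcal Z$ consists of all the sets with at most $k$ elements.*

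**Definition 2** *A graph on $U$ represents $M$ if, for each $Z\in\mathcal Z$, $I(X,Y|Z)$ holds exactly when $Z$ separates $X$ from $Y$. If some chordal graph represents $M$, then $M$ is decomposable.*

A partial model satisfies an axiom if it satisfies every instance whose conditioning sets all belong to $\mathcal Z$. Its *restriction* to $V\subseteq U$ retains the statements that involve only elements of $V$.

We call $M$ *pairwise* if it satisfies C1, C2 and P1. In that case $I(X,Y|Z)$ holds exactly when $I(\alpha,\beta|Z)$ holds for all $\alpha\in X$ and $\beta\in Y$. We call $M$ *basic* if it also satisfies C3 and C5. In a pairwise model these two axioms follow from their elementary instances.

A *separator* of $\alpha$ and $\beta$ is a set $Z\in\mathcal Z$ such that $I(\alpha,\beta|Z)$. It is *minimal* if no proper subset is a separator of the same pair. Let $G_M$ be the graph that joins two nodes when they have no separator. At order $k$, this is essentially the low-order graph used in the learning literature cited above. Completeness of a set will refer to $G_M$ unless another graph is named.

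Let $M$ be basic and $Z\in\mathcal Z$. By C1 and C5, the relation "$\alpha=\beta$ or $\neg I(\alpha,\beta|Z)$" is an equivalence on $U\setminus Z$. We call its classes the *$Z$-blocks*. Nodes outside $Z$ that are adjacent in $G_M$ belong to the same block. Hence every connected component of $G_M-Z$ lies within a block, and $G_M$ represents $M$ exactly when all the blocks are connected. The next axiom guarantees this.

(P3) Elimination: $I(\alpha,\beta|Z\cup\gamma)$ and $I(\alpha,\gamma|W)\Rightarrow$ some subset of $(Z\cup W)\setminus\beta$ is a separator of $\alpha$ and $\beta$.

In this axiom and the later ones, a node displayed next to $Z$ in a conditioning set does not belong to $Z$. The set $W$ may overlap the arguments of the other antecedent.

**Lemma 1** *If $M$ is basic and satisfies P3, then $G_M$ represents $M$. If, in addition, every minimal separator is complete, then $G_M$ is chordal.*

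**Proof:** The hypotheses of the first assertion pass to restrictions, so we may use induction on $|U|$. Given $\neg I(\alpha,\beta|Z)$, we must connect $\alpha$ to $\beta$ in $G_M-Z$. If $U=Z\cup\{\alpha,\beta\}$, then by C3 the two nodes have no separator, and they are adjacent.

Otherwise choose $\gamma\notin Z\cup\{\alpha,\beta\}$ and apply the induction hypothesis to $U\setminus\gamma$. We obtain a sequence of nodes from $\alpha$ to $\beta$, outside $Z\cup\gamma$, in which no two consecutive nodes have a separator avoiding $\gamma$. Suppose that consecutive nodes $\lambda,\mu$ are not adjacent in $G_M$. Then they have a separator containing $\gamma$. If $\lambda$ and $\gamma$ had a separator, P3 would give a separator of $\lambda$ and $\mu$ avoiding $\gamma$. So $\gamma$ is adjacent to $\lambda$ and, by symmetry, to $\mu$. Inserting $\gamma$ between all such pairs turns the sequence into a walk in $G_M-Z$.

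For the second assertion, suppose that $G_M$ has a chordless cycle of length at least four. Two nonconsecutive nodes of the cycle have a minimal separator. It meets the interiors of both arcs between them, so it is not complete. □

## 4. Characterizing Decomposable Partial Models

Axiom C6 is vacuous when the sets $U\setminus\{\gamma,\delta\}$ are unavailable. We therefore allow any separator of $\gamma$ and $\delta$ in its antecedent:

(P4) Local Strong Chordality: $I(\alpha,\beta|Z\cup\gamma\cup\delta)$ and $I(\gamma,\delta|W)\Rightarrow I(\alpha,\beta|Z\cup\gamma)$ or $I(\alpha,\beta|Z\cup\delta)$.

We shall also see that one axiom can do the work of C4, P2 and P4 together:

(P5) Convexity: $I(\alpha,\beta|Z\cup\gamma)$ and $I(\gamma,\delta|W)\Rightarrow I(\alpha,\beta|Z)$ or $I(\alpha,\delta|W\setminus\alpha)$ or $I(\beta,\delta|W\setminus\beta)$.

In P5, $\delta$ is any node outside $W\cup\gamma$. It may equal $\alpha$ or $\beta$, and then $I(\delta,\delta|\cdot)$ is read as false. Informally, a node that is needed to separate two nodes relevant to $\delta$ is itself relevant to $\delta$. The name comes from the induced-path convexity of chordal graphs (Farber & Jamison, 1986).

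All the results of this section depend on two properties of minimal separators.

**Lemma 2** *Let $M$ be basic. Suppose that, whenever $S$ is a minimal separator of two nodes $\alpha$ and $\beta$,*

*(A) $S$ is complete, and*

*(B) if $T\in\mathcal Z$ is disjoint from the $S$-block of $\alpha$, then $\neg I(\alpha,\sigma|T)$ for all $\sigma\in S\setminus T$.*

*Then $M$ satisfies P5. Moreover, for any basic $M$ satisfying P5, the graph $G_M$ is chordal and represents $M$.*

**Proof:** Assume $I(\alpha,\beta|Z\cup\gamma)$, $I(\gamma,\delta|W)$ and $\neg I(\alpha,\beta|Z)$. Choose a minimal separator $S\subseteq Z\cup\gamma$ of $\alpha$ and $\beta$, and a minimal separator $T\subseteq W$ of $\gamma$ and $\delta$. By C3, $\gamma\in S$.

By (A), $T$ is complete, so it meets at most one $S$-block. The nodes $\alpha$ and $\beta$ lie in different $S$-blocks, and we may assume that $T$ misses the block of $\alpha$. In particular, $\alpha\notin T$. By (B), $\alpha$ lies in the $T$-block of $\gamma$, whereas $\delta$ does not. Hence $\alpha\ne\delta$ and $I(\alpha,\delta|T)$. Now C3 gives $I(\alpha,\delta|W\setminus\alpha)$, which proves P5.

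Next let $M$ be any basic model satisfying P5. Taking $\delta=\alpha$, we obtain

$$I(\alpha,\beta|Z\cup\gamma)\text{ and }I(\alpha,\gamma|W)\ \Rightarrow\ I(\alpha,\beta|Z)\text{ or }I(\alpha,\beta|W\setminus\beta).\tag{1}$$

This implies P3, so $G_M$ represents $M$. By Lemma 1, it remains to show that a minimal separator $S$ of $\alpha$ and $\beta$ is complete.

Let $D_\alpha$ and $D_\beta$ be the components of $G_M-S$ containing $\alpha$ and $\beta$. For each $\sigma\in S$, the set $S\setminus\sigma$ belongs to $\mathcal Z$ and does not separate $\alpha$ from $\beta$. So $\sigma$ has neighbours in both $D_\alpha$ and $D_\beta$.

Suppose that $\sigma,\tau\in S$ have a separator, and take a minimal one, $T$. There is a path from $\sigma$ to $\tau$ with interior in $D_\beta$, so $T$ contains some $\gamma\in D_\beta$. Applying P5 to $I(\sigma,\tau|T)$ and $I(\gamma,\alpha|S)$ gives

$$I(\sigma,\tau|T\setminus\gamma)\quad\text{or}\quad I(\sigma,\alpha|S\setminus\sigma)\quad\text{or}\quad I(\tau,\alpha|S\setminus\tau).$$

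The first statement contradicts the minimality of $T$. The other two are false because $\sigma$ and $\tau$ have neighbours in $D_\alpha$. □

We can now prove the main result.

**Theorem 2** *For every hereditary family $\mathcal Z$, a partial model $M=(U,\mathcal Z,I)$ is decomposable if, and only if, it satisfies C1–C5, P1, P2 and P4. In that case $G_M$ is chordal and represents $M$.*

**Proof:** Let us begin with the necessary condition. By Theorem 1, the full separation model of a chordal graph satisfies C1–C6. It therefore satisfies P1 and P2, and also P4, which follows from C3 and C6. The instances with conditioning sets in $\mathcal Z$ are then true in $M$.

For the sufficient condition, we verify the hypotheses of Lemma 2. Let $S$ be a minimal separator of $\alpha$ and $\beta$. If two of its members had a separator, P4 would allow us to delete one of them from $S$. This proves (A).

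Now let $T\in\mathcal Z$ miss the $S$-block of $\alpha$, and suppose that $I(\alpha,\sigma|T)$ for some $\sigma\in S\setminus T$. Since $S$ is complete, all of $S\setminus T$ lies in the $T$-block of $\sigma$, which does not contain $\alpha$. Using P1, we have

$$I(\alpha,S\setminus T\,|\,T)\quad\text{and}\quad I(\alpha,T\setminus S\,|\,S).$$

From C4 and C2 we obtain $I(\alpha,\sigma|S\cap T)$, and then $I(\alpha,\sigma|S\setminus\sigma)$ from C3. Together with $I(\alpha,\beta|S)$, this yields $I(\alpha,\beta|S\setminus\sigma)$ by P2 and C2, contrary to the minimality of $S$. Every conditioning set used is a subset of $S$ or of $T$, so it belongs to $\mathcal Z$. This proves (B). □

When $\mathcal Z$ contains all the subsets of $U$, P1 and P2 are redundant and P4 is equivalent to C6. Theorem 2 then becomes de Campos's characterization. The same proof provides a second, shorter list of axioms.

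**Theorem 3** *A partial model is decomposable if, and only if, it is basic and satisfies P5.*

**Proof:** By the preceding proof, a decomposable partial model is basic and satisfies (A) and (B). Both directions now follow from Lemma 2. □

Next we determine how much of a model must be inspected to refute its decomposability. The answer does not depend on $|U|$.

**Theorem 4** *Let $M$ be a pairwise partial model.*

*(a) $M$ is decomposable if, and only if, for any four of its elementary statements, some chordal graph on $U$ gives them the same truth values as $M$.*

*(b) If $M$ has order $k$, then it is decomposable if, and only if, all its restrictions to at most $h(k)=\max(k+3,\,2k+1)$ variables are decomposable.*

*The number four cannot be lowered, and $h(k)$ cannot be lowered for any $k\ge0$.*

**Proof:** (a) Necessity is clear. For sufficiency, observe that the elementary instances of C3 and C5, and all instances of P4 and (1), involve at most four elementary statements. They hold in every chordal graph, and hence in $M$. So $M$ is basic and satisfies P3, and P4 makes its minimal separators complete. Lemma 1 applies.

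(b) The axioms of Theorem 2 pass to restrictions, which proves necessity. For sufficiency, the elementary instances of C3 and C5 involve at most $k+3$ variables, so $M$ is basic. Let $S$ be a minimal separator of $\alpha$ and $\beta$. We check (B) first, and then (A).

Let $T\in\mathcal Z$ miss the $S$-block of $\alpha$, and let $\sigma\in S\setminus T$. Contraction holds in the restriction to $S\cup\{\alpha,\beta\}$, so the minimality of $S$ gives $\neg I(\alpha,\sigma|S\setminus\sigma)$. The set $S\cup T\cup\alpha$ has at most $2k+1$ elements, so some graph $H$ represents the restriction to it. In $H$, the node $\alpha$ has no neighbour in $T\setminus S$, but some path from $\alpha$ to $\sigma$ avoids $S\setminus\sigma$. This path must be a single edge. Hence $\neg I(\alpha,\sigma|T)$, and (B) holds.

Suppose now that $\sigma,\tau\in S$ have a minimal separator $T$. If $T$ missed the $S$-block of $\alpha$ or that of $\beta$, (B) would place $\sigma$ and $\tau$ in the same $T$-block. So $T$ meets both blocks, and it contains nodes $\lambda,\mu$ with $I(\lambda,\mu|S)$. Take a chordal graph representing the restriction to $S\cup T$. In this graph, $T$ is a minimal set separating $\sigma$ from $\tau$, and its members $\lambda,\mu$ are not adjacent. This contradicts Dirac's theorem. So (A) holds, and Lemma 2 applies.

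To show optimality we use three pairwise models, listing their true elementary statements up to symmetry.

*Four statements are needed.* The model of order two of a chordless four-cycle has just the true statements $I(\alpha,\beta|\gamma\cup\delta)$ and $I(\gamma,\delta|\alpha\cup\beta)$. It violates P4. Consider any three elementary statements. If they omit one of the true ones, add to the cycle the chord joining that pair. If they include both, at most one of the three is false, and we keep only the edges of a path witnessing its falsity. In either case we obtain a chordal graph that agrees with the three statements.

*At order $k$, $k+3$ variables are needed.* Let $U=Z\cup\{\alpha,\beta,\gamma\}$ with $|Z|=k$, and let only $I(\alpha,\beta|Z)$ be true. This violates C5. After deleting $\gamma$, the model is represented by the complete graph minus the edge $\alpha$–$\beta$. After deleting any other node, it is represented by a complete graph.

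*At order $k\ge2$, $2k+1$ variables are needed.* Let $U$ be the disjoint union of $\alpha$, $S$ and $T$, with $|S|=|T|=k$. Let the true statements be $I(\alpha,\tau|S)$ for $\tau\in T$ and $I(\alpha,\sigma|T)$ for $\sigma\in S$. In a representing graph $\alpha$ would be isolated, which contradicts $\neg I(\alpha,\sigma|\emptyset)$. After deleting $\alpha$, the model is represented by a complete graph. After deleting $\sigma\in S$, it is represented by the chordal graph in which $(S\setminus\sigma)\cup T$ is complete and the neighbours of $\alpha$ are the members of $T$. Deleting a member of $T$ is symmetric. □

Many chordal graphs may represent the same partial model, but $G_M$ is a canonical choice.

**Corollary 1** *Let $M$ be decomposable. Then $G_M$ contains every graph representing $M$. It is the only chordal graph representing $M$ in which the intersection of any two distinct cliques belongs to $\mathcal Z$.*

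**Proof:** Nodes that are adjacent in a representing graph have no separator, which proves the first assertion. Two distinct cliques of $G_M$ contain a nonadjacent pair, with one node in each. A separator of this pair contains the intersection of the cliques, so that intersection belongs to $\mathcal Z$. Finally, let $H$ be any chordal graph with the stated properties. Two nonadjacent nodes of $H$ are separated by the intersection of two cliques adjacent in a join tree. They therefore have a separator in $M$, and $H=G_M$. □

## 5. Relationships with other Characterizations

De Campos obtained his theorem by first applying that of Pearl and Paz, and then proving that the resulting graph is chordal. For partial models, an axiomatization of general graphs is available up to order two.

**Theorem 5** *For $k\le2$, a partial model of order $k$ is represented by some graph if, and only if, it is basic and satisfies P3.*

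**Proof:** Sufficiency is Lemma 1, and a model represented by a graph is basic. To verify P3, let $Z\cup\gamma$ separate $\alpha$ from $\beta$, and let $W$ separate $\alpha$ from $\gamma$, both sets having at most $k$ elements. We may assume that $Z$ does not separate $\alpha$ from $\beta$. Then $\gamma$ has neighbours in both of the components $D_\alpha,D_\beta$ that contain $\alpha,\beta$ once $Z\cup\gamma$ is deleted.

A path from $\alpha$ to $\beta$ avoiding $Z$ first leaves $D_\alpha$ at $\gamma$, so it meets $W\cap D_\alpha$. Thus $Z\cup(W\cap D_\alpha)$ separates $\alpha$ from $\beta$, and we are done if this set has at most $k$ elements. Otherwise, since $|Z|\le k-1$ and $|W|\le2$, we have $W\subseteq D_\alpha$. Then $\gamma$ is connected to $\beta$ through $D_\beta$ without meeting $W$, so $W$ itself separates $\alpha$ from $\beta$. □

From order three onwards the situation is different. By a *first-order sentence* we mean one that quantifies over elements of $U$ and uses equality and the predicates $I(\alpha,\beta|\{\gamma_1,\dots,\gamma_j\})$, $0\le j\le k$. For pairwise models of a fixed order, the conditions in Theorems 2, 3 and 5 can be expressed in this way.

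**Theorem 6** *Let $k\ge3$, and put $\ell=5$ if $k=3$ and $\ell=4$ if $k\ge4$. Let $\mathcal G$ be any class of graphs containing all those with no chordless cycle longer than $\ell$.*

*(a) For every $t$ there is a pairwise model of order $k$ that no graph represents, although, for any $t$ conditioning sets, some graph in $\mathcal G$ agrees with it on all the statements with these conditioning sets.*

*(b) No first-order sentence characterizes, among the pairwise models of order $k$, those represented by a graph in $\mathcal G$.*

**Proof:** Let $r=\ell-2$. Take a set $K$ of $k$ nodes and split it into nonempty parts $K_1,\dots,K_r$, each with at most $k-2$ elements. We may use three singletons if $k=3$, and parts of sizes $2$ and $k-2$ if $k\ge4$.

Let $F$ be a disjoint union of paths and cycles, each coloured periodically $1,\dots,r,1,\dots$ along its length. Form a graph $H(F)$ by adding $K$ as a complete set and joining each node of colour $j$ to all of $K_j$. Call a connected component *small* if it has at most two nodes. Define a pairwise model $M(F)$ of order $k$ as follows: $I(\alpha,\beta|Z)$ holds when one of $\alpha,\beta$ lies in a small component of $H(F)-Z$ that does not contain the other.

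First suppose that $F$ is a single path. We claim that $H(F)$ represents $M(F)$. It suffices to show that at most one component of $H(F)-Z$ is not small when $|Z|\le k$. This is clear for $Z=K$. Otherwise $K\setminus Z$ is nonempty and lies in one component. Any other component is a subpath of $F$ lacking some colour, so it has at most $r-1\le2$ nodes.

In this case we also have $H(F)\in\mathcal G$. A chordless cycle of length at least four consists of a subpath of $F$ together with either one node of $K$ or two adjacent nodes of $K$. With one node, the ends of the subpath share a colour that is absent from its interior, so the subpath has $r+1$ nodes. With two, the colour of the first node of the subpath does not recur, so the subpath has at most $r$ nodes. In both cases the cycle has length at most $r+2=\ell$.

Now let $F_N$ consist of a path and a cycle with $N$ nodes each, where $N$ is a large multiple of $r$. A node of the cycle has at most $k$ neighbours in $H(F_N)$, and in $M(F_N)$ they form a separator between that node and each node of the path. So a graph representing $M(F_N)$ would have no edge between the cycle and the path, and $K$ would separate them. But $H(F_N)-K$ has no small component, so no elementary statement with conditioning set $K$ is true. Hence no graph represents $M(F_N)$.

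To prove (a), let $Z_1,\dots,Z_t$ be given. If $N$ is large enough in terms of $t$ and $k$, we can choose an edge $\lambda$–$\lambda'$ of the path and an edge $\mu$–$\mu'$ of the cycle with the following properties:

- $\lambda$ and $\mu$ have colour 1, and $\lambda'$ and $\mu'$ are their successors;
- in $F_N$, all four nodes are at distance more than three from the ends of the path and from the members of $(Z_1\cup\dots\cup Z_t)\setminus K$.

Replace these edges by $\lambda$–$\mu'$ and $\mu$–$\lambda'$. The result is a single, periodically coloured path $F'$. None of the four nodes lies in a small component of $H(F_N)-Z_i$ or of $H(F')-Z_i$, and all the other nodes keep their neighbours. The small components are therefore the same in both graphs. So $H(F')$, which represents $M(F')$, agrees with $M(F_N)$ at every $Z_i$.

For (b) we use Hanf's locality theorem (Fagin, Stockmeyer, & Vardi, 1995): for each first-order sentence in a relational vocabulary there is a radius $d$ such that the sentence cannot distinguish two finite structures having the same number of $d$-neighbourhoods of each isomorphism type. The model $M(F)$ is defined by fixed first-order formulas from the coloured graph $F$, with the nodes of $K$ added as isolated, individually coloured points. A sentence about $M(F)$ therefore translates into a sentence about this structure. For large $N$, $F_N$ and the path with $2N$ nodes have the same numbers of $d$-neighbourhoods of each type. The model of the second is represented by a graph in $\mathcal G$, and that of the first is not. □

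Part (a) excludes any finite list of universally quantified axioms in the style of C1–C6, even with set variables, because an instance of such an axiom mentions a bounded number of conditioning sets. In particular, C1–C5, P1 and P2 do not guarantee that a graph exists. Thus, in Theorem 2, axiom P4 is needed for the existence of the graph as well as for its chordality. Among the classes defined by a bound on the length of chordless cycles, only that of the chordal graphs has an axiomatization of this kind at every order.

Theorem 2 also has a relative in database theory. Beeri, Fagin, Maier and Yannakakis (1983) proved that a database scheme is acyclic exactly when its join dependency is equivalent to a conflict-free set of multivalued dependencies. Conflict-freeness consists of a condition that forbids splitting keys and an intersection condition, which play roles similar to those of P4 and C4. Their result concerns the logical closure of a set of positive statements. A partial model also prescribes which statements are false, and Lemma 1 ensures that these remain false in the graph.

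Finally, the assumption that $\mathcal Z$ is hereditary cannot be dropped. If $\mathcal Z$ consists only of the sets $U\setminus\{\alpha,\beta\}$, each elementary statement merely prescribes or forbids one edge. A long chordless cycle then has no witness of bounded size. If only some of these sets are available, deciding decomposability is the chordal sandwich problem, which is NP-complete (Golumbic, Kaplan, & Shamir, 1995).

## 6. Concluding Remarks

One list of axioms characterizes decomposability for every hereditary family of conditioning sets. The axioms can be checked on the available statements alone, and for pairwise models any failure is explained by four of them.

There is also a consequence for estimation. Suppose that the statements of a discrete distribution $P$ with conditioning sets in $\mathcal Z$ satisfy the axioms. Root a join tree of $G_M$, list the cliques $C_1,\dots,C_m$ with parents first, and let $S_j$ be the intersection of $C_j$ with its parent ($S_1=\emptyset$). By Corollary 1, each $S_j$ belongs to $\mathcal Z$, so the separation that it defines is an independence of $P$. The chain rule gives

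$$P(U)=\prod_{j=1}^m P(C_j\setminus S_j\mid S_j).$$

This requires neither positivity nor any assumption about the untested statements.

Two questions remain open. Theorem 6 does not cover order three for graphs with no chordless cycle longer than four. It would also be useful to know whether the four-statement witnesses can guide the correction of test results that contain errors.
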